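\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{restated}{Theorem \ref{thm:main}}
\newcommand{\indep}{\mathrel{\perp\mkern-10mu\perp}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\IS}{\hat{\mu}_{IS}}
\newcommand{\SM}{\hat{\mu}_{SM}}

\title{Information sharing in Causal Bandits:\\ a short proof using reward rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Causal Bandit, a separating set allows rewards collected under different interventions to be pooled. De Kroon, Belgrave and Mooij proved that, for discrete data, the resulting information sharing estimator is unbiased and has no more variance than the sample mean. We give a short proof of their theorem. Rotating the rewards among samples that agree on the separating set preserves the distribution of the data, and the information sharing estimator is the average of the sample mean over these rotations. It is therefore an average of variables that are each distributed as the sample mean, which gives both claims. The proof computes neither variance and uses no conditional expectations or sufficient statistics.
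\end{abstract}

\section{Introduction}
In the Causal Bandit problem \citep{lattimore}, an agent chooses interventions on a causal model and observes other variables along with the reward. Suppose that the reward is independent of the intervention given some set of these variables. The agent can then estimate the mean reward for each value of that set from all of its data, and weight these estimates by the frequencies seen under the intervention of interest. This is the \emph{information sharing estimator} of \citet{dekroon}. Their main result, Theorem 3.1, says that it is unbiased and that its variance is at most that of the sample mean.

The estimator is a sum of products of dependent ratios, some with random denominators, and the original proof computes its moments. This note avoids that computation. It contributes the following:
\begin{itemize}
\item We write the estimator as a finite average of variables that each have the distribution of the sample mean. This proves the theorem under its original hypotheses. The whole proof is the three short steps of Appendix \ref{app:main}, and the only inequality it uses is the convexity of $x^2$.
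\item We observe that the same proof covers non-binary rewards and every convex loss. In particular, the estimator inherits Hoeffding's bound from the sample mean.
\end{itemize}

\section{Preliminaries}
We first fix the sampling model and then describe the earlier proofs.

\subsection{Causal Bandit data and separating sets}
Let $\bI$ denote the intervention variables, $\bS$ a tuple of observed variables and $Y$ the real-valued reward. All variables are discrete, with finite or countable domains. We call $\bS$ a \emph{separating set} if $\bI \indep Y \mid \bS$. This means that, for every intervention $\bz$,
\begin{equation}\label{eq:sep}
\Pp[\bS=\bs,\,Y=y \mid \bI=\bz] = p(\bs\mid\bz)\,q(y\mid\bs),
\end{equation}
where the conditional distribution $q$ does not depend on $\bz$. No other property of the causal model is needed.

As in \citet{dekroon}, a fixed number of independent samples is drawn from each intervention. The dataset is thus $\D=(\bz^n,\bS^n,Y^n)_{n=1}^N$, where $\bz^1,\dots,\bz^N$ are fixed and the pairs $(\bS^n,Y^n)$ are independent with distributions $\Pp[\bS,Y\mid\bI=\bz^n]$. We fix an intervention of interest $\bz$ and write
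\[
A=\{n:\bz^n=\bz\},\qquad m=|A|,\qquad \theta=\E[Y\mid\bI=\bz].
\]
The original setting has binary $Y$. We only assume $\E[\,|Y|\mid\bI=\bz]<\infty$, and we allow variances to be infinite.

\subsection{Related Work}
Two kinds of proof precede ours. The first is the calculation of \citet{dekroon}. They condition on the counts of the values of $\bS$ to obtain the mean, split the variance by the law of total variance, and evaluate both parts. They then introduce a coefficient $\alpha^*$ that measures the amount of shared data, bound it, and reassemble the variance of a Bernoulli sample mean.

The second comes from reinforcement learning. \citet{gho} and \citet{go} show that, in an acyclic Markov reward process, the maximum likelihood value estimator is unbiased and is optimal among unbiased estimators for every convex loss. If $\bI\to\bS\to Y$ is read as such a process, their maximum likelihood and Monte Carlo estimators are the two estimators compared here. Apart from drawing the initial state at random, their work therefore anticipates the theorem, including its form for convex losses. \citet{go} construct a sufficient statistic, prove its completeness through exponential families, and apply the Rao--Blackwell theorem. Unbiasedness of the maximum likelihood estimator is a further input to that argument. Both routes give extra information that ours does not: an explicit $\alpha^*$ in the first case and optimality in the second. \citet{cheikhi} quantify the asymptotic gain from pooling.

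The ideas that we combine are classical. Permuting within strata underlies conditional permutation tests \citep{rosenbaum}, and \citet{teshima} use it for data augmentation from a causal graph. Averaging over transformations that preserve the distribution is an elementary form of Rao--Blackwellization; see \citet{chen} for a general treatment. Our model is \citet[Section 5]{hoeffding}, who writes a $U$-statistic as an average of sample means and then applies convexity. What we add is such a representation of the information sharing estimator, which makes the moment calculation, the sufficiency theory and the separate proof of unbiasedness unnecessary.

\section{Information sharing averages the sample mean}
In this section we state the theorem, illustrate the identity behind it, and give some consequences.

\subsection{The estimator and its rotations}
Call the samples with a common value of $\bS$ a \emph{group}. For each observed value $\bs$, let $\hat\mu(\bs)$ be the average reward in its group, taken over all interventions. Let $\hat p(\bs\mid\bz)$ be the fraction of the samples in $A$ that belong to this group. The information sharing estimator is $\sum_{\bs}\hat p(\bs\mid\bz)\hat\mu(\bs)$, where unobserved values contribute zero. Summing over samples instead of values, we can write it next to the sample mean:
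\begin{equation}\label{eq:est}
\IS(\D)=\frac1m\sum_{n\in A}\hat\mu(\bS^n),
\qquad
\SM(\D)=\frac1m\sum_{n\in A}Y^n .
\end{equation}

\begin{theorem}[\citealp{dekroon}]\label{thm:main}
Let $\D$ consist of a fixed number of independent samples from each intervention of a discrete Causal Bandit, with $m\ge1$ samples from $\bz$. If $\bI\indep Y\mid\bS$, then
\[
\E[\IS(\D)]=\theta
\qquad\text{and}\qquad
\V[\IS(\D)]\le\V[\SM(\D)].
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app:main}.
\end{proof}

For an illustration, take two groups with rewards $(1,0,0)$ and $(1,0)$, and let $A$ consist of the first sample of each. Rotate the rewards of both groups simultaneously, one place at a time. The sample mean cycles through $1,0,\frac12,\frac12,\frac12,0$. These six numbers average to $\frac5{12}=\frac12\cdot\frac13+\frac12\cdot\frac12$, which is the information sharing estimate. By \eqref{eq:sep}, the six datasets are equally likely.

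\subsection{Consequences}
The proof uses nothing about the squared error except its convexity.

\begin{corollary}\label{cor:convex}
Under the hypotheses of Theorem \ref{thm:main}, every convex $\varphi:\mathbb{R}\to\mathbb{R}$ satisfies $\E[\varphi(\IS(\D))]\le\E[\varphi(\SM(\D))]$. If moreover $Y\in[0,1]$, then for all $t>0$,
\[
\Pp\bigl[\,|\IS(\D)-\theta|\ge t\,\bigr]\le 2e^{-2mt^2}.
\]
\end{corollary}

This tail bound does not depend on the number of values of $\bS$.

The first arXiv version of \citet{dekroon} states the variance bound as a decomposition, which we also recover. Let $\mu(\bs)$ and $\sigma^2(\bs)$ be the mean and variance of $q(\cdot\mid\bs)$, and put $B=\V[\mu(\bS)\mid\bI=\bz]$ and $W=\E[\sigma^2(\bS)\mid\bI=\bz]$.

\begin{corollary}\label{cor:alpha}
Under the hypotheses of Theorem \ref{thm:main}, with $Y$ binary, there is an $\alpha^*\in[0,1)$ such that $\V[\IS(\D)]=\bigl(B+(1-\alpha^*)W\bigr)/m$.
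\end{corollary}

Both corollaries are proved in Appendix \ref{app:cor}.

\subsection{Separating only some intervention variables}
Suppose that $\bI=(\bI',\bI_{NS})$ and that we only know $\bI'\indep Y\mid(\bS,\bI_{NS})$. The partial estimator of \citet{dekroon} pools just the samples whose intervention agrees with $\bz$ on $\bI_{NS}$. These samples have a fixed index set containing $A$, and \eqref{eq:sep} holds for them with a common $q$. Applying the results above to this smaller dataset proves them for the partial estimator.

\section{Conclusion}
A separating set gives the data a symmetry, and the information sharing estimator is the sample mean averaged over that symmetry. This accounts for both its unbiasedness and its variance bound. The argument also shows where the fixed sample sizes in the theorem are used. If interventions are chosen in response to past rewards, the probability of a dataset has additional factors that depend on the order of those rewards, and a rotation need not preserve it.

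\section*{Appendix}
\appendix
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{restated}
Let $\D$ consist of a fixed number of independent samples from each intervention of a discrete Causal Bandit, with $m\ge1$ samples from $\bz$. If $\bI\indep Y\mid\bS$, then $\E[\IS(\D)]=\theta$ and $\V[\IS(\D)]\le\V[\SM(\D)]$.
\end{restated}

\begin{proof}
Let $\rho$ be the map on datasets under which each sample passes its reward to the next sample of its group, and the last passes its reward to the first. Nothing else moves, so the groups are unchanged and $\rho$ is a bijection. Put $X_k=\SM(\rho^k\D)$.

\medskip\noindent
\emph{Step 1: each $X_k$ is distributed as the sample mean.} By independence and \eqref{eq:sep}, the dataset $(\bz^n,\bs^n,y^n)_{n=1}^N$ has probability
\[
\prod_{n=1}^N p(\bs^n\mid\bz^n)\;\prod_{n=1}^N q(y^n\mid\bs^n).
\]
Applying $\rho$ only reorders the factors of the second product. Hence $\rho^k\D$ has the same distribution as $\D$.

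\medskip\noindent
\emph{Step 2: the estimator is the average of the $X_k$.} Every group size divides $K=N!$. During $K$ rotations, sample $n$ therefore holds the reward of each member of its group equally often, so the rewards it holds average to $\hat\mu(\bS^n)$. Averaging over $n\in A$ and using \eqref{eq:est} gives
\begin{equation}\label{eq:avg}
\IS(\D)=\frac1K\sum_{k=1}^K X_k .
\end{equation}

\noindent
\emph{Step 3: take expectations.} Each $X_k$ has mean $\theta$, so $\IS(\D)$ does too. By convexity of the square,
\[
\V[\IS(\D)]
=\E\biggl[\Bigl(\frac1K\sum_{k=1}^K(X_k-\theta)\Bigr)^{2}\biggr]
\le\frac1K\sum_{k=1}^K\E\bigl[(X_k-\theta)^2\bigr]
=\V[\SM(\D)].\qedhere
\]
\end{proof}

\subsection{Proofs of the corollaries}\label{app:cor}
\begin{proof}[Proof of Corollary \ref{cor:convex}]
By \eqref{eq:avg}, $\varphi(\IS(\D))\le\frac1K\sum_k\varphi(X_k)$. Take expectations and use Step 1. The expectations exist in $(-\infty,\infty]$ because $\varphi$ is bounded below by an affine function.

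Hoeffding's lemma \citep{hoeffding} states that $\E[e^{\lambda(Z-\E Z)}]\le e^{\lambda^2/8}$ for every random variable $Z\in[0,1]$ and every real $\lambda$. With $\varphi(x)=e^{\lambda(x-\theta)}$ and the independence of the $m$ rewards in $A$, this gives
\[
\E\bigl[e^{\lambda(\IS(\D)-\theta)}\bigr]\le\E\bigl[e^{\lambda(\SM(\D)-\theta)}\bigr]\le e^{\lambda^2/(8m)}.
\]
Markov's inequality with $\lambda=\pm4mt$ bounds each tail by $e^{-2mt^2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:alpha}]
Theorem \ref{thm:main} gives $\V[\IS(\D)]\le\V[\SM(\D)]=(B+W)/m$, so only a lower bound remains. For this we borrow the conditioning of \citet{dekroon}. Given $\bS^1,\dots,\bS^N$, the rewards are independent with distributions $q(\cdot\mid\bS^n)$. The conditional mean of $\IS(\D)$ is then $\frac1m\sum_{n\in A}\mu(\bS^n)$, which has variance $B/m$. Hence $\V[\IS(\D)]=B/m+R$, where $R$ is the expected conditional variance and $0\le R\le W/m$.

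If $W=0$, take $\alpha^*=0$. If $W>0$, then with positive probability some $n\in A$ has $\sigma^2(\bS^n)>0$. Conditionally, $\IS(\D)$ is a linear combination of independent rewards in which this $Y^n$ has a positive coefficient. Thus $R>0$, and $\alpha^*=1-mR/W$ lies in $[0,1)$.
\end{proof}

\end{document}
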